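# Learning Aperiodic Recursive List Programs from Two Long Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many randomly selected examples are needed to learn a recursive program whose output is assembled with *append*, and so does not display the computation. Our programs make at most $r$ forward or backward passes over their input lists, replace each element by a word in each pass, and concatenate the results with constants. We assume that no pass merely counts in unary. We also assume that list elements are independent and identically distributed, with each possible element having probability at least $1/k$. We prove that two examples, with inputs of length polynomial in $k$ and $r$, determine the program exactly within this class with high probability, and that it can be found in polynomial time. The required input length does not depend on the lengths of the program's constants. One example is too few, and two are too few if unary counting is allowed. As a by-product, almost every long word is periodicity forcing.

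## 1 MOTIVATION

Aha, Lapointe, Ling, and Matwin (1994) found that CRUSTACEAN often recovers a recursive relation from two to six random positive examples and some negative ones. It is not told the base clause, and its examples need not lie on one resolution chain. This paper proves that very small random samples can suffice for exact and efficient learning, even when the target has many recursive clauses. We establish four claims, all for sufficiently long inputs with independent, identically distributed elements.

1. Two random examples identify a program built from aperiodic passes, exactly and in polynomial time, with high probability.
2. The number two cannot be lowered, and aperiodicity cannot be dropped.
3. One random example identifies a single aperiodic pass, even among periodic competitors.
4. One random comb-shaped term identifies a nondegenerate recursive printer of terms, provided that arities are bounded and each subterm is printed once.

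Our first reason for this study is a limitation of subterm methods. CRUSTACEAN learns *reverse* through the clause

`reverse([A|B],append(C,[A])) :- reverse(B,C).`

Here *append* is an uninterpreted symbol, so each example records its own derivation. Once *append* is evaluated, nothing marks where one clause's contribution ends and the next begins. Fitting even one pass to one arbitrary example is then NP-complete (Ehrenfeucht & Rozenberg, 1979).

Our second reason is that the usual sample bounds grow with the size of the target and promise only approximate correctness. They cannot explain exact recovery from two examples. We show that a long random input forces any two competing programs to align their outputs in the same way, and that this alignment can be recovered.

Section 2 describes the language and the learner and proves Claim 1. Section 3 proves the other claims. Section 4 discusses earlier work, and Section 5 states what remains open.

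## 2 THE LEARNER

### 2.1 DESCRIPTION

Lists are words. Inputs use a finite alphabet $A$ with $|A|\ge2$, and outputs use an arbitrary alphabet $\Sigma$. A *factor* is a contiguous subword, and $W[i,j)$ is the factor of $W$ at positions $i,\dots,j-1$. The reversal of $W$ is $W^R$. For $\gamma\in\mathbb R^A$, we write $\gamma(v)$ for the sum of $\gamma$ over the letters of $v$.

A *morphism* $h$ assigns a possibly empty word $h(a)$ to each $a\in A$, and extends to lists by concatenation. Its *width* is $L(h)=\max_a|h(a)|$. It is *periodic* if the words $h(a)$ commute pairwise, or equivalently if they are all powers of one word. A periodic morphism only counts in unary. All other morphisms are *aperiodic*.

A *pass* maps inputs $(x_1,\dots,x_e)$ to $h(x_i)$ or to $h(x_i^R)$, for a fixed $i$ and $h$. Our target language $\mathrm{SRA}_r$ consists of the programs

$$F=z_0\,\varphi_1\,z_1\cdots\varphi_j\,z_j\qquad(0\le j\le r)$$

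on $e\le r$ input lists, where the $z_i$ are constant words and the $\varphi_i$ are passes with aperiodic morphisms. Two programs are *equivalent* if they agree on all inputs.

These expressions are normal forms of singly recursive logic programs with *append* and accumulators. For one input list, take a base clause and one recursive clause for each $a\in A$:

$$\begin{aligned}
BC&=p([\,],R_1,\dots,R_q,\,Z).\\
RC_a&=p([a|X],R_1,\dots,R_q,\,u_aYv_a)\leftarrow p(X,\,u_{a,1}R_1v_{a,1},\dots,u_{a,q}R_qv_{a,q},\,Y).
\end{aligned}$$

Juxtaposition denotes *append*, the $u$'s and $v$'s are constant words, and $Z$ is a concatenation of constants and accumulators $R_i$. When the accumulators start empty, each family of constants indexed by $a$ contributes a pass wherever it reaches the output. Passes that are always empty are omitted. Conversely, one accumulator per pass realizes any $F$, and several inputs are handled by successive loops.

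The language contains *append*, *reverse*, variable-length encoders, nested tag printers, and stable partitions into classes of at least two letters. It is incomparable with CRUSTACEAN's language SR, which contains *member* and unary *plus*.

Fix a distribution $(p_a)$ on $A$ with every $p_a\ge1/k$, so that $|A|\le k$. A *random example of length $n$* consists of $e$ lists of $n$ independent draws, together with the target's output. Put

$$t=\lfloor n^{1/60}\rfloor,\qquad B=t^{10},\qquad m=t^{16},\qquad D=\lfloor n/t^2\rfloor .$$

Table 1 shows the learner, KRILL. It is not given $k$, $r$, or the distribution. Its subroutine Decode tries to recover $h$ from $W$ and $y=h(W)$.

**Table 1: KRILL induces a program from two examples**

```
Given: two examples of length n, with outputs y1 and y2

KRILL
 1. For each input list of example 1, read forward or backward as W,
    and each factor y of y1:
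       make a candidate pass from each morphism in Decode(W,y)
 2. Output: a program that fits both examples, uses only
    candidate passes, and has as few passes as possible

Decode(W,y)
 For all letters b ≠ c, all E ≠ (bc)^5 in {bc,cb}^5,
 all factors P and Q of y, and all positions x in y:
 1. For i = D, 2D, ..., (|A|+1)D:
       q(i) ← an integer q in [B, n/2] that maximizes Score(i,q)
 2. Solve for ℓ in R^A:
       ℓ(W[i,i+D)) = λ(q(i+D) − q(i))   for i = D, ..., |A|D
 3. Place the first occurrence of G in W at x. Place each later one
    at the occurrence of Q in y nearest to the position that ℓ
    predicts from the previous placement
 4. For each a, find GaG in W, and set |h(a)| to the distance
    between its two placements minus |Q|
 5. Cut y by these lengths. Output h if this defines an aperiodic
    morphism with h(W) = y
 (A choice is abandoned if any step is undefined.)
```

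For each of its choices, Decode uses $\lambda=|y|/n$ and the words

$$G=bbbcb,\qquad U_0=b^{15}G(bc)^5b^{15},\qquad U_1=b^{15}GE\,b^{15}.$$

The words $U_0$ and $U_1$ are rearrangements of the same 45 letters. Let $T(x)$ be the number of occurrences of $P$ in $y$ that begin in $[x-\lambda B,x+\lambda B)$, minus the number that begin in $[x+\lambda B,x+3\lambda B)$.

Given $i$, the $j$th *slot* is $W[i+45j,\,i+45j+45)$. Let $\chi_j$ be $1$ if this slot holds $U_1$, $-1$ if it holds $U_0$, and $0$ otherwise. Define

$$\mathrm{Score}(i,q)=\sum_{j=0}^{m-1}\chi_j\,T\big(\lambda(q+45j)\big).$$

Step 2 of KRILL is a shortest path computation. Its vertices are pairs of positions in $y_1$ and $y_2$. An edge of cost 0 consumes the same letter in both outputs. An edge of cost 1 consumes the two values of a candidate pass. KRILL therefore runs in time polynomial in the total length of the examples, with an absolute exponent.

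### 2.2 CONSTRAINTS

We use three standard facts about words (Lothaire, 1983). Nonempty words commute exactly when they have the same primitive root. A primitive word $u$ occurs in $uuu\cdots$ only at multiples of $|u|$. A word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$ (Fine & Wilf, 1965).

For an aperiodic $h$ of width $L$, choose $b$ with $|h(b)|=L$. Choose $c$ such that $h(c)$ does not commute with $h(b)$. Such a $c$ exists, since otherwise all images would be powers of the root of $h(b)$. Whenever $h$ is under discussion, $b$, $c$, and $G$ refer to these choices.

**Lemma 1.** *The word $h(G)$ has no period at most $2L$. Hence its occurrences in any word begin more than $2L$ apart.*

**Proof:** Let $u$ be the primitive root of $h(b)$, and suppose $h(G)$ has period $p\le2L$. The prefix $h(b^3)$ has periods $p$ and $|u|$, and its length is at least their sum. By the Fine–Wilf theorem and primitivity, $|u|$ divides $p$. Thus $h(G)$ is a prefix of $uuu\cdots$. Its final factor $h(b)$ must begin at a multiple of $|u|$, so $h(c)$ is a power of $u$. This contradicts the choice of $c$. ■

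**Lemma 2.** *For some $E\in\{bc,cb\}^5$, the word $P=h(GE)$ does not occur in $h(U_0)$.*

**Proof:** The 32 words $h(GE)$ are distinct, have equal length, and begin with $h(G)$. Since $|h(U_0)|\le45L$, Lemma 1 allows at most 23 occurrences of $h(G)$ in $h(U_0)$. ■

From now on, $0<\varepsilon<1/2$ and $n\ge(kr/\varepsilon)^C$ for a sufficiently large absolute constant $C$. Each fixed polynomial in $k,r,1/\varepsilon,\log n$ that arises below is then smaller than $t^{1/10}$. A probability is *negligible* if it is at most $e^{-\sqrt t}$. In particular, a union of $n^{O(k)}$ events, each of probability at most $\exp(-t/k^{O(1)})$, is negligible.

Let $\mathcal W$ consist of the input lists of both examples, each read in both directions. We need five constraints on its members.

1. **Balance.** In every factor $v$, the number of occurrences of each letter $a$ is within $p_a\sqrt{t|v|}$ of $p_a|v|$.
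2. **Richness.** Every factor of length $t$ contains every word of length at most 100.
3. **Spread.** Call the factors $W[jD,(j+1)D)$ *blocks*. For every $\gamma\in\mathbb R^A$, any $|A|$ consecutive blocks include a block $v$ with $|\gamma(v)|\ge t^{20}\|\gamma\|_\infty$.
4. **Spacing.** Let $\alpha\in[0,1]^A$ have maximum entry 1, let $0\le d\le t^5$, and let $|U|,|U'|\le10$. Every factor of length $t^8$ contains a word $UvU'$ with $d-0.1\le\alpha(v)\le d+1.1$.
5. **Separation.** Let $V$ and $V'$ be factors of members of $\mathcal W$ that occupy disjoint sets of input positions, with $|V'|=t^2$. If $h$ is aperiodic and $g$ is a morphism with $L(g)\ge L(h)$, then $g(V')$ is not a factor of $h(V)$.

For any morphism $h$, the mean length $\mu=\sum_ap_a|h(a)|$ lies between $L(h)/k$ and $L(h)$. Balance gives, for every factor $v$,

$$\big|\,|h(v)|-\mu|v|\,\big|\le\mu\sqrt{t|v|}.\tag{1}$$

**Lemma 3.** *All five constraints hold with probability at least $1-t^{-3}$.*

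**Proof:** Balance fails with negligible probability by Hoeffding's inequality. So does richness, since a factor of length $t$ offers $\lfloor t/100\rfloor$ independent chances to spell a given word.

*Spread.* Fix a Euclidean unit vector $\gamma$ and a block $v$. We claim that $|\gamma(v)|\le t^{21}$ has probability at most $t^{-7}$. Some entry satisfies $|\gamma_a|\ge1/\sqrt k$. If every entry is within $1/(2\sqrt k)$ of $\gamma_a$, then $|\gamma(v)|\ge D/(2\sqrt k)>t^{21}$.

Otherwise choose $a'$ with $|\gamma_a-\gamma_{a'}|>1/(2\sqrt k)$. Condition on the set of positions holding $a$ or $a'$, and on all the other letters. Except with negligible probability, this set has at least $D/k$ members. The number of $a$'s is then binomial with variance at least $D/(2k^2)$. As $D\ge t^{58}$, each value has probability $O(kt^{-29})$. Only $O(\sqrt k\,t^{21})$ values give $|\gamma(v)|\le t^{21}$, which proves the claim.

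Let the rows of $M$ be the letter counts of $|A|$ consecutive blocks. Apply the claim to each row, conditioning on the other rows and taking $\gamma$ orthogonal to them. Except with probability $kt^{-7}$, every row is at distance more than $t^{21}$ from the span of the others. Then $M$ is invertible, and each column of $M^{-1}$ has norm below $t^{-21}$. Hence $\|\gamma\|_\infty\le kt^{-21}\|M\gamma\|_\infty$ for every $\gamma$. There are $O(rt^2)$ choices of consecutive blocks, so spread fails with probability at most $t^{-4}$.

For the last two constraints, round all real parameters to multiples of $n^{-2}$. This changes the weight of any factor by at most $1/n$, and leaves $n^{O(k)}$ choices.

*Spacing.* Fix rounded parameters, and cut the factor into $t$ pieces of length $t^7$. Call a piece successful if it starts with $U$, the following letters reach weight $d$ within $t^7/2$ steps, and $U'$ follows as soon as they do. The pieces succeed independently, each with probability at least $k^{-20}/2$. The overshoot beyond $d$ is at most 1. A union bound shows that failure is negligible.

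*Separation.* Fix the locations of $V$ and $V'$, a letter $b'$, and a word $U$ of length 12. Also fix rounded values $d\in[0,n]$, $\alpha\in[0,1]^A$ with maximum entry 1, and $\beta\in[0,n]^A$ with $\beta(b')\ge1$.

Condition on $V'$, and suppose that each of its $t$ consecutive pieces of length $t$ contains $(b')^{20}$, as richness requires. Let $i_j$ be the start of the first such run in piece $j$, and put $x_j=d+\beta(V'[0,i_j))$. Then $x_{j+1}\ge x_j+20$.

The letters of $V$ are still independent. Extend $V$ by fresh random letters, and let $\tau_j$ be the first index with $\alpha(V[0,\tau_j))\ge x_j$. Twelve letters later the weight is at most $x_j+13$, so $\tau_{j+1}>\tau_j+12$. Given the earlier trials, $U$ therefore begins at $\tau_j$ with probability at least $k^{-12}$. Except with negligible probability, some trial succeeds for every choice of the fixed data.

Assume this event and richness, and suppose $g(V')$ occurs in $h(V)$. Measure lengths in units of $L(h)$. Let $\alpha$ and $\beta$ give the image lengths of $h$ and $g$, let $d$ be the position of the occurrence, and let $b'$ have the longest $g$-image. These values lie in the stated ranges, because $V'$ contains every letter and $h(V)$ has length at most $n$.

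The word $Z=g((b')^{20})$ has length at least 20 and, up to rounding, occurs in $h(V)$ at every $x_j$. All trials thus lie inside $V$. So for every $U$ of length 12, a copy of $h(U)$ begins at an offset in $[-0.1,1.1]$ from a copy of $Z$.

Taking $U=b^{12}$ shows that the part of $Z$ between offsets 2 and 11 has period one unit. Taking $U=b^3Gb^4$ shows that this part contains $h(G)$. This contradicts Lemma 1. ■

The union bounds range only over rounded ratios of lengths. They never range over the words $h(a)$ themselves, which is why the sizes of a program's constants do not affect $n$.

### 2.3 IDENTIFICATION THEOREM

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1/2$ and $n\ge(kr/\varepsilon)^C$, and draw the inputs of two independent random examples of length $n$.*

1. *With probability at least $1-\varepsilon$, every two programs in $\mathrm{SRA}_r$ that agree on both examples are equivalent.*
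2. *For each target $F\in\mathrm{SRA}_r$, with probability at least $1-\varepsilon$, KRILL outputs a program in $\mathrm{SRA}_r$ equivalent to $F$. Its running time is polynomial in the total length of the examples.*

Part 1 holds for all programs simultaneously, including programs chosen after the inputs are seen. We prove it first and then use it to prove Part 2.

### 2.4 UNIQUENESS

Two passes whose outputs overlap substantially can differ only by a constant shift. To allow shifts in either direction, we regard words as elements of the free group on $\Sigma$.

**Lemma 4.** *Assume the five constraints. Let $h$ and $g$ be aperiodic, let $L$ be the larger of their widths, and let $W,W'\in\mathcal W$. Suppose that*

$$y=y_-\,h(W)\,y_+=y'_-\,g(W')\,y'_+,$$

*and that the displayed images overlap in at least $nL/t$ positions. Then $W$ and $W'$ are the same input list, read in the same direction. There is exactly one group element $\xi$ with $h(a)\xi=\xi g(a)$ for all $a$. Either $\xi$ or $\xi^{-1}$ is a word, and*

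$$y'_-=y_-\xi,\qquad y_+=\xi y'_+ .$$

**Proof:** Put $s(i)=|y_-|+|h(W[0,i))|$, and define $s'(i)$ likewise from $y'_-$, $g$, and $W'$.

*Step 1: the lists coincide and the lengths nearly agree.* By symmetry, assume $L(g)=L$. The indices $i$ with $s'(i)$ in the overlap form an interval with at least $n/t-1$ members. For a window $V'=W'[i,i+t^2)$ with both ends in this interval, let $V$ be the shortest factor of $W$ whose image covers that occurrence of $g(V')$. Its image extends less than $L$ beyond either end. By separation, $V$ and $V'$ share an input position. Hence $W$ and $W'$ come from the same list.

Take two such windows with $3t$ letters between them. By richness, their images are at least $3L$ apart, so their covering factors are disjoint and appear in the same order. The two shared positions therefore appear in the same order in $W$ and $W'$. This excludes opposite directions, so $W=W'$.

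Put $\delta(i)=s'(i)-s(i)$ and $\gamma(a)=|g(a)|-|h(a)|$. Then $\delta(j)-\delta(i)=\gamma(W[i,j))$. If $j$ is a shared position for the window starting at $i$, then

$$|s(j)-s'(i)|\le(t^2+1)L,\qquad |s(j)-s(i)|\le t^2L .$$

Thus $|\delta(i)|\le3t^2L$ on an interval of more than $n/(2t)$ indices. That interval contains $|A|$ consecutive blocks, so spread gives $\|\gamma\|_\infty\le6Lt^{-18}$.

*Step 2: the lengths agree exactly.* Fix a factor $S$ of length $t^8$ in that interval, and let $\delta_0$ be the value of $\delta$ at its start. We no longer need $L(g)=L$, so exchange $h$ and $g$ if necessary to obtain $\delta_0\ge0$. Measure lengths in units of $L(h)$. The bounds in Step 1 show that $\delta_0\le4t^2$, that $\delta$ stays within $0.1$ of $\delta_0$ on $S$, and that $0.9\le|g(b)|\le1.1$.

Suppose $\delta_0\ge10$. By spacing, $S$ contains a word $b^{10}vG$ with $|h(v)|\in[\delta_0-8.1,\delta_0-6.9]$. Measure positions from the start of its $h$-image. The $g$-image of its prefix $b^{10}$ covers $[\delta_0+0.1,\delta_0+9.9]$. The $h$-image of its suffix $G$ lies within $[\delta_0+1.9,\delta_0+8.1]$. So $h(G)$ is a factor of $g(b)^{10}$, contrary to Lemma 1. Hence $\delta_0<10$.

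Let $H=b^{11}Gb$. Whenever $H$ occurs in $S$ at index $i$, the word $h(G)$ occurs in the fixed word $g(H)$ at offset $11-\delta(i)$. These offsets differ by at most $0.2$, so Lemma 1 makes them equal. By richness, $S$ contains $HH$ and every $HaH$. It follows that $\gamma(H)=\gamma(Ha)=0$, and so $\gamma=0$.

*Step 3: the shift is a fixed word.* Now $\delta$ equals $\delta_0$ everywhere. Let $\xi_i$ be the factor of $y$ between $s(i)$ and $s'(i)$. Then

$$h(W[i,j))\,\xi_j=\xi_i\,g(W[i,j)).\tag{2}$$

If $b^{10}$ begins at $i$, then $\xi_i$ is the prefix of $h(b^{10})$ of length $\delta_0$. If $b^{10}$ ends at $i$, then $\xi_i$ is the suffix of $g(b^{10})$ of that length. Since $b^{20}$ occurs in $W$, this prefix and suffix are the same word $\xi$.

An occurrence of $b^{10}ab^{10}$ now gives $h(a)\xi=\xi g(a)$ for each $a$. Starting from any index with $\xi_i=\xi$, equation (2) and cancellation give $\xi_0=\xi_n=\xi$. These are the two required identities.

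Finally, if $\xi'$ also satisfies $h(a)\xi'=\xi'g(a)$ for all $a$, then $\xi'\xi^{-1}$ commutes with every $h(a)$. A nontrivial element of a free group has a cyclic centralizer (Lyndon & Schupp, 1977). Since $h$ is aperiodic, $\xi'=\xi$. ■

**Proof of Theorem 1, Part 1:** Assume the constraints, and let $F$ and $F'$ agree on both examples. We use induction on their total number of passes. With no passes they are equal constants.

Otherwise let $\varphi$ be a pass of greatest width $L$ in either program, say in $F$, and let $h$ be its morphism. By (1), its image in the first output has length at least $nL/(2k)$. The program $F'$ has at most $2r+1$ pieces, counting constants and passes. Some piece $Z$ therefore overlaps this image in at least $nL/(6kr)$ positions.

By (1) again, every boundary between pieces of either program moves by at most $\Delta=2rL\sqrt{tn}$ between the two examples. Measure the overlap from the start of $Z$, and shorten it by $2\Delta$ at each end. The remaining interval lies in both $Z$ and $\varphi$ in both examples, and its length is at least $nL/t$.

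If $Z$ were a constant, the images under $h$ of lists from different examples would have a common factor of this length. That factor would contain the image of $t^2$ consecutive letters, contrary to separation. So $Z$ is a pass.

Apply Lemma 4 in both examples. It shows that $Z$ and $\varphi$ read the same argument in the same direction. It also gives the same element $\xi$ both times, with $\varphi\,\xi=\xi Z$ on all inputs. Write $F=F_1\varphi F_2$ and $F'=F'_1ZF'_2$. On both examples,

$$F'_1=F_1\xi,\qquad F_2=\xi F'_2 .$$

If $\xi$ is a word, each equation compares two programs with fewer passes in total. If $\xi^{-1}$ is a word, the same is true after moving $\xi$ to the other side. By induction, both equations hold on all inputs. Hence, on all inputs,

$$F=F_1\varphi\,\xi F'_2=F_1\xi ZF'_2=F'.$$

Lemma 3 supplies the probability bound. ■

### 2.5 COMPLETENESS

Decode first locates a few windows of $W$ roughly in $y$. This determines the image lengths approximately, and Lemma 1 then makes them exact.

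**Lemma 5.** *Fix an aperiodic $h$ and a member $W$ of $\mathcal W$. With probability $1-O(kt^{-2})$, the outputs of $\mathrm{Decode}(W,h(W))$ include $h$.*

**Proof:** Let $L=L(h)$, $y=h(W)$, and $s(i)=|h(W[0,i))|$. Follow the choice of $b,c,E,P$ given by Lemmas 1 and 2, with $Q=h(G)$. Let Decode's position $x$ be the true position of the image of the first $G$ in $W$.

We have $|P|\le15L$, and occurrences of $P$ begin more than $2L$ apart. Under balance, (1) gives $L/(2k)\le\lambda\le L$ and

$$\big|\,|h(v)|-\lambda|v|\,\big|\le3\lambda\sqrt{t|v|}\tag{3}$$

for every factor $v$.

*Step 1: $T$ is small.* For $i\le n-t$, let $\eta_i$ indicate that $h(W[i,i+t))$ contains an occurrence of $P$ beginning within the image of its first letter. Under richness, the remaining letters include $b^{15}$. Then $\eta_i$ is exactly the number of occurrences of $P$ in $y$ that begin in the image of letter $i$.

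The $\eta_i$ have a common mean $\rho\le1$, and those with indices congruent modulo $t$ are independent. In an interval of at most $3B$ indices, each residue class has at most $3t^9$ members. By Hoeffding's inequality, its sum deviates from its mean by more than $t^5$ with probability at most $2e^{-2t/3}$. So, except with negligible probability, every such interval sum is within $t^6$ of its mean.

By (3), an interval of $y$ of length $2\lambda B$ consists of the images of $2B\pm O(t^6)$ consecutive letters and at most two partial images. Both counts in the definition of $T$ are thus $2\rho B\pm O(t^6)$. Except with negligible probability,

$$|T|=O(t^6)\quad\text{throughout }[\lambda B,\;3|y|/4].\tag{4}$$

The bound $|T|\le n$ always holds.

*Step 2: the best score is near the true position.* Fix one of the indices $i$ used by Decode. Call a slot a *site* if it holds $U_0$ or $U_1$. Let $\mathcal F$ record the locations of the sites and all letters of $W$ outside them.

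Since $U_0$ and $U_1$ have the same letter counts, the signs $\chi_j$ at the sites are independent and uniform given $\mathcal F$. For the same reason, $\mathcal F$ determines $\lambda$ and the positions in $y$ of the images of all slots. Let $q^*$ be the integer nearest to $s(i)/\lambda$, and put $x_j=\lambda(q^*+45j)$.

Let $\mathcal G$ be the event that the following hold:

- $\lambda>0$ and $q^*\in[B,n/2]$;
- there are at least $t^{15}$ sites;
- the image of every slot $j$ lies in $[x_j-\lambda B,x_j+\lambda B)$.

This event is determined by $\mathcal F$, and it fails with negligible probability. The first and third conditions follow from (3), since $\sqrt{tm}=t^{8.5}$. The second follows because each slot is independently a site with probability at least $k^{-45}$.

Changing a site from $U_0$ to $U_1$ alters $y$ only between the site's two copies of $h(b^{15})$. An occurrence of $P$ that meets this middle part lies wholly within the site's image. By Lemma 2, the change therefore adds a fixed nonempty set of occurrences inside that image, and affects no others. Given $\mathcal F$, and on $\mathcal G$, we can thus write for each site $j$

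$$T(x_j)=\kappa_j+\sum_l\kappa_{jl}\chi_l,\qquad\kappa_{jj}\ge\tfrac12,$$

where the sum is over sites and the coefficients are fixed. Consequently,

$$\mathrm{Score}(i,q^*)=\sum_j\kappa_{jj}+\sum_j\kappa_j\chi_j+\sum_{j<l}(\kappa_{jl}+\kappa_{lj})\chi_j\chi_l .$$

Its conditional mean is at least $t^{15}/2$. Its conditional variance is

$$\sum_j\kappa_j^2+\sum_{j<l}(\kappa_{jl}+\kappa_{lj})^2\le2\sum_j\mathbb E\big[T(x_j)^2\mid\mathcal F\big].$$

By (4) and $|T|\le n$, the expectation of the right side on $\mathcal G$ is $O(mt^{12})=O(t^{28})$. Chebyshev's inequality now shows that $\mathrm{Score}(i,q^*)>t^{15}/4$, except with probability $O(t^{-2})$.

Next consider a candidate $q$ with $|q-q^*|>50m$. On $\mathcal G$, the intervals counted in $\mathrm{Score}(i,q)$ miss the images of all sites. Its values of $T$ are therefore determined by $\mathcal F$. Whenever they obey the bound in (4), Hoeffding's inequality gives

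$$\Pr\big[\mathrm{Score}(i,q)\ge t^{15}/4\mid\mathcal F\big]\le\exp\!\big(-\Omega(t^{30}/(mt^{12}))\big)=\exp(-\Omega(t^2)).$$

Take a union bound over $q$ and over the $|A|+1$ indices $i$. With probability $1-O(kt^{-2})$, every estimate satisfies

$$|\lambda q(i)-s(i)|\le51Lm .$$

*Step 3: the estimates become exact.* Assume these bounds, richness, and spread. By spread, the linear system in Decode has a unique solution $\ell$, and for every $a$,

$$\big|\ell(a)-|h(a)|\big|\le102Lm\,t^{-20}=102Lt^{-4}.$$

Consecutive occurrences of $G$ in $W$ begin at most $t$ letters apart. If one is placed correctly, the prediction for the next has error at most $102Lt^{-3}<L$. There is an occurrence of $Q$ at the true position, and by Lemma 1 every other occurrence is more than $2L$ from it. So the nearest occurrence is the true one. By induction, all placements are correct.

The two placements within $GaG$ differ by $|Q|+|h(a)|$. Decode therefore obtains every length $|h(a)|$, and cutting $y$ gives $h$. ■

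**Proof of Theorem 1, Part 2:** The image of each pass of $F$ is one of the factors of $y_1$ that KRILL tries. By Lemmas 3 and 5, with probability $1-O(rkt^{-2})\ge1-\varepsilon$, the constraints hold and every pass of $F$ is a candidate. KRILL then returns a program with at most $r$ passes, all aperiodic, that fits both examples. The proof of Part 1 shows that this program is equivalent to $F$. The time bound was established in Section 2.1. ■

## 3 EVALUATION

Theorem 1 is Claim 1. We now examine its sharpness, and give two cases in which one example is enough.

**Claim #2: Two examples are necessary, and so is aperiodicity.** Any single example is fitted by a constant program. A program with an aperiodic pass is not constant, so one example never determines it within $\mathrm{SRA}_r$.

Now allow periodic passes, and choose any inputs $w_1,\dots,w_j$ with $j\le|A|$. The equations $\gamma_0+\gamma(w_i)=0$ have a nonzero integer solution, because they have $|A|+1$ unknowns. Write this solution as a difference of positive integer vectors $(\alpha_0,\alpha)$ and $(\beta_0,\beta)$. The one-pass programs

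$$x\mapsto1^{\alpha_0+\alpha(x)},\qquad x\mapsto1^{\beta_0+\beta(x)}$$

agree on all the chosen inputs and are inequivalent. Thus at least $|A|+1$ examples are needed, however they are selected. ■

**Claim #3: One example identifies a single aperiodic pass.** A word $W$ is *periodicity forcing* if any two distinct morphisms that agree on $W$ are both periodic.

**Theorem 2.** *A random list $W$ of length $n\ge(k/\varepsilon)^C$ is periodicity forcing with probability at least $1-\varepsilon$. In particular, over each fixed finite alphabet, the proportion of words of length $n$ that are periodicity forcing tends to 1. Each fixed aperiodic $h$ is recovered from $W$ and $h(W)$ in polynomial time with probability at least $1-\varepsilon$.*

**Proof of Theorem 2:** Assume the constraints, and let $y=h(W)=g(W)$ with $h$ aperiodic. By (1), both widths lie between $|y|/n$ and $2k|y|/n$. If $g$ is aperiodic, Lemma 4 applies with empty $y_-$ and $y'_-$. Then $\xi$ is trivial and $g=h$.

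If $g$ is periodic, then $y$ has a period at most $2kL(h)$. The $h$-image of the last $t^2$ letters of $W$ then also occurs starting within the first $2kL(h)$ positions of $y$. By (1), this occurrence lies within the $h$-image of the first half of $W$, contrary to separation.

Thus $W$ is periodicity forcing. Lemma 5 gives the recovery algorithm. ■

**Claim #4: One comb identifies a nondegenerate printer of terms.** Fix a finite signature with a constant $o$ and at least one symbol of arity two or more. A *printer* has one recursive equation for each symbol $\sigma$:

$$f(\sigma(x_1,\dots,x_j))=u_{\sigma,0}\,f(x_{\pi_\sigma(1)})\,u_{\sigma,1}\cdots f(x_{\pi_\sigma(j)})\,u_{\sigma,j}.$$

The words $u_{\sigma,i}$ and the permutations $\pi_\sigma$ are unknown. Call $f$ *nondegenerate* if it takes two different values of equal length.

A *small term* is a constant or a symbol applied to constants. Let $A$ be the set of contexts that consist of one symbol, with one argument left as a hole and all other arguments small. For $W\in A^n$, the *comb* $W[o]$ is obtained by nesting these contexts, outermost first, around $o$. We present a comb by giving $W$, drawn as before. When arities are bounded, $|A|$ is polynomial in the number of symbols.

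**Theorem 3.** *Fix a bound on the arities, and let $n\ge(k/\varepsilon)^C$, where $C$ may depend on that bound. For each nondegenerate printer $f$, with probability at least $1-\varepsilon$, one random comb and its output determine $f$ among nondegenerate printers, and $f$ can be found in polynomial time.*

**Proof of Theorem 3:** Let $h(a)$ and $\bar h(a)$ be the words printed before and after the hole of context $a$, and let $z=f(o)$. The output is $y=h(W)\,z\,\bar h(W^R)$.

We first show that $h$ is aperiodic. Suppose all $h(a)$ lie in the cyclic subgroup $K$ generated by a word. Consider a symbol $\sigma$ of arity $j\ge1$, and move the hole through its arguments in printing order. This shows that $u_{\sigma,0}\in K$, and that $f(\tau)u_{\sigma,i}\in K$ for every small $\tau$ and $0<i<j$. Hence these $u_{\sigma,i}$ lie in $z^{-1}K$. Since some arity is at least two, $f(\tau)\in Kz$ for every small $\tau$. Taking $\tau=\sigma(o,\dots,o)$ gives $u_{\sigma,j}\in z^{-1}Kz$.

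By induction on terms, all values of $f$ lie in $Kz$. A word in $Kz$ is determined by its length, so $f$ is degenerate. This contradiction shows that $h$ is aperiodic. The mirror argument applies to $\bar h$.

Let $M$ be the length of the longest $u_{\sigma,i}$. Each $u_{\sigma,i}$ appears in the output of a small term, so both widths lie between $M$ and $O(M)$. Under the constraints, $|y|$ lies between $nM/(2k)$ and $O(nM)$. If another printer with aperiodic morphisms gives the same output, all four widths are therefore within a factor $O(k)$ of one another. Lemma 4 applies to the two initial passes and to the two final passes, with trivial $\xi$ each time. So the other printer has the same $h$, $\bar h$, and $z$.

These data determine the equations in polynomial time. Fill the other arguments of $\sigma$ with one small term, and move the hole. The lengths $|h(a)|$ are nondecreasing in printing order, and they increase strictly if the small term has nonempty output. Such a term exists, so trying every small term reveals $\pi_\sigma$. Filling with $o$ then reveals the $u_{\sigma,i}$ by cancellation, with the last one given by $\bar h$. Filling a symbol of arity at least two with any other constant reveals that constant's output.

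Finally, run Decode on $W$ with every prefix of $y$, and on $W^R$ with every suffix. For each pair of resulting morphisms, attempt this reconstruction. Keep the printer if it has those morphisms and fits the example. By Lemma 5 the correct pair is tried, and by the argument above no other printer is kept. ■

## 4 RELATED WORK

LOPSTER (Lapointe & Matwin, 1992) learns from two examples, but needs one to be the base clause or both to lie on one resolution chain. CRUSTACEAN (Aha et al., 1994) removes this requirement. Its completeness theorem concerns the programs consistent with a given sample, and its evidence about random samples is experimental.

Cohen (1995a) proved polynomial learnability for two-clause, closed, constant-depth determinate programs when a base-case oracle is available. He showed that several extensions are hard (Cohen, 1995b). His positive results hold for every distribution and use polynomially many examples. Ours assume a distribution on inputs and use two.

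The closest algorithmic work is that of Mayer, Hamza, and Kunčak (2017), who study printers that preserve argument order. They prove NP-completeness for arbitrary samples, and give a polynomial algorithm for samples closed under subterms. They also construct test sets of cubic size, and a learner that asks linearly many questions. Closure under subterms plays the role of LOPSTER's resolution chain. Theorem 3 replaces it by one random example and allows unknown argument order. Their results cover typed domains and degenerate printers, which ours do not. Bojańczyk (2014) learns the larger class of regular string functions from queries, when each output symbol is labeled with its input position. Decode recovers that information for a single pass.

Every language over a finite alphabet has a finite test set for morphisms (Albert & Lawrence, 1985), and two words suffice for binary languages (Holub, 2003). Periodicity forcing goes back to Culik and Karhumäki (1980). Day, Reidenbach, and Schneider (2015) construct periodicity forcing words with prescribed factors. In free groups, Ivanov (1998) and Lee (2002) construct special test words, and Lee obtains two words that determine every endomorphism with noncyclic image. These results choose their words. We know of no earlier proof that random words are periodicity forcing over arbitrary alphabets, or that they permit polynomial-time recovery of every aperiodic morphism.

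Two of our techniques have precedents elsewhere. The spread argument bounds an inverse matrix through distances from rows to hyperplanes, as in Rudelson and Vershynin (2008). Aligning random strings by a coarse correlation test and then refining the alignment is used in trace reconstruction (Holden, Pemantle, & Peres, 2018). There the channel is known and the input is sought, whereas here the input is known and the substitution is sought.

## 5 CONCLUSION

For programs built from aperiodic passes, two sufficiently long examples with independent, identically distributed list elements give exact identification in polynomial time. The learner needs no base clause, negative examples, resolution chain, or trace of the calls to *append*. The numbers of clauses and passes affect how long the inputs must be, but two examples remain enough.

The exponent $C$ in our proof is very large, so the theorem does not account for the short lists used in CRUSTACEAN's experiments. Finding the shortest sufficient input length is open. We also leave open whether $|A|+O(1)$ random examples of varying lengths suffice when periodic passes are allowed, and whether uniformly random terms can replace the combs of Theorem 3.
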